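# Forward-Backward Splitting in Banach Spaces with Step Sizes beyond the Nonexpansive Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitkuan and Kumam studied a two-step viscosity forward-backward method for finding a zero of $A+B$, where $A$ is $m$-accretive and $B$ is $\alpha$-inverse strongly accretive. Their theorem requires uniform convexity and step sizes below $2\alpha/c$, where $c$ is the constant of 2-uniform smoothness. We show that the same method tolerates longer steps, for which its iteration map need not be nonexpansive. Assume that a zero exists and that the viscosity parameters tend to $0$ and have divergent sum. In every 2-uniformly smooth space, the method then converges strongly if the steps stay away from $0$ and uniformly below
$$\frac{2\alpha}{c}\Big(1+\frac{\beta_n(1-\beta_n)}{1+2\beta_n-\beta_n^2}\Big),$$
where $\beta_n\in[0,1]$ is the Mann parameter. This bound reaches $2.29\,\alpha/c$. As a bound for the whole class of spaces, it is within $2.2\%$ of the best possible for each value of the Mann parameter. We prove a corresponding theorem in $q$-uniformly smooth spaces. In $L^p$, $1<p<\infty$, with $\beta_n$ bounded away from $0$ and $1$, the steps may exceed any $\rho$ for which $Id-\rho B$ is nonexpansive, by a factor independent of the operators.

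**MSC:** 47H06; 47H09; 47J25

**Keywords:** accretive operator; forward-backward algorithm; viscosity approximation; long step sizes; uniformly smooth space

## 1. Introduction

In image restoration and related inverse problems, one often minimizes the sum of a smooth data term and a nonsmooth regularizer [1]. The optimality condition is an instance of the following problem in a real Banach space $E$: find $x\in E$ with
$$0\in Ax+Bx, \tag{1.1}$$
where $A:E\to2^E$ is $m$-accretive and $B:E\to E$. The forward-backward method iterates the mapping
$$S_r=J_r^A(Id-rB),\qquad J_r^A=(Id+rA)^{-1}.$$
Let $E$ be $q$-uniformly smooth with constant $c$, and let $B$ be $\alpha$-inverse strongly accretive of order $q$ (see Section 2). Then $S_r$ is nonexpansive for $0<r\le\rho$, where
$$\rho=(q\alpha/c)^{1/(q-1)}. \tag{1.2}$$
For $q=2$ this is $2\alpha/c$. For larger $r$, the iterates of $S_r$ can diverge even on the real line.

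In 2012, López et al. [2] proved strong convergence of
$$x_{n+1}=\alpha_nu+(1-\alpha_n)S_{r_n}x_n$$
in uniformly convex, $q$-uniformly smooth spaces, with $0<\liminf r_n\le\limsup r_n<\rho$. Variants with Mann steps, or with Moudafi's viscosity term [3], were given in [4–6]. For $B=0$, Aoyama and Toyoda [7] treated arbitrary steps bounded away from zero, in uniformly convex spaces with a uniformly Gâteaux differentiable norm.

In 2022, Kitkuan and Kumam [8] considered the method
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nS_{r_n}x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_{r_n}y_n,\end{cases} \tag{1.3}$$
where $f$ is a contraction. Their Theorem 3.1 asserts strong convergence in uniformly convex, uniformly smooth spaces when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\beta_n>0$, $\liminf r_n>0$ and $\limsup r_n<2\alpha/c$. The statement leaves $c$ unspecified. Their estimate (3.4) uses it as the constant of 2-uniform smoothness, and we read it in that way.

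All the Banach space results of this kind that we know keep the steps in the range where $S_r$ is nonexpansive. More is known in Hilbert spaces. Steps below $4\alpha$ are allowed if every step is under-relaxed enough to restore nonexpansiveness [9–11]. For minimization problems, short steps can compensate for long ones [12, 13]. These arguments rely on the inner product.

In this paper we prove that in Banach spaces the Mann step of (1.3) compensates for an expansive, unrelaxed second step. Theorem 3.1 enlarges the step size range of [8] by an explicit amount. It also removes uniform convexity and the condition on $\beta_n$, and it covers all $q\in(1,2]$. Example 4.2 shows that for $q=2$ the new bound is within $2.2\%$ of the best one for this class of spaces. Theorem 3.3 gives longer steps in $L^p$ under the sole assumption on $B$ that $Id-\rho B$ is nonexpansive, when $\beta_n$ stays away from $0$ and $1$.

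The difficulty is to compare the gain at $x_n$ with the loss at $y_n$ without a parallelogram law. We do this by evaluating $S_r$ at an auxiliary point, a weighted barycenter of $x_n$, $y_n$ and a solution. This point appears only in the proof. The device is related to Bruck's use of intermediate points [14] and to the star-triangle transformation of electrical networks.

## 2. Preliminaries

Let $E$ be a real uniformly smooth Banach space and let $q>1$. Then $E$ is reflexive, and $\Phi(x)=\|x\|^q/q$ is differentiable. Its derivative is the duality mapping $j$, determined by $\langle x,jx\rangle=\|x\|^q$ and $\|jx\|=\|x\|^{q-1}$. The mapping $j$ is uniformly continuous on bounded sets. Hence the Bregman distance
$$D(x,y)=\Phi(x)-\Phi(y)-\langle x-y,jy\rangle\ge0$$
satisfies
$$D(x+h,x)=o(\|h\|)\quad\text{as }h\to0,\text{ uniformly for bounded }x. \tag{2.1}$$
Since $0\le D(x+h,y)=D(x+h,x)+D(x,y)+\langle h,jx-jy\rangle$, we also have
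$$\langle h,jy-jx\rangle\le D(x+h,x)+D(x,y). \tag{2.2}$$

For $1<q\le2$, the space $E$ is *$q$-uniformly smooth* if and only if there is a constant $c>0$ such that
$$\|x+h\|^q\le\|x\|^q+q\langle h,jx\rangle+c\|h\|^q,\quad\forall x,h\in E; \tag{2.3}$$
see [15]. In $L^p$, $2\le p<\infty$, one can take $q=2$ and $c=p-1$. When (2.3) holds, we put $m=q/(q-1)\ge2$ and
$$d(x,y)=(c^{1-m}/m)^{1/m}\,\|jx-jy\|.$$
The function $d$ is symmetric and satisfies the triangle inequality. The functions $\Phi$, $D$ and $d^m$ are positively homogeneous of degree $q$.

An operator $A$ is *accretive* if $\langle a-a',j(x-x')\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. It is *$m$-accretive* if, in addition, $Id+tA$ is onto for some, equivalently every, $t>0$. A mapping $B:E\to E$ is *$\alpha$-inverse strongly accretive of order $q$*, where $\alpha>0$, if
$$\langle Bx-Bx',j(x-x')\rangle\ge\alpha\|Bx-Bx'\|^q,\quad\forall x,x'\in E.$$
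Such a mapping is Lipschitz and accretive.

Let $A$ be $m$-accretive and let $B:E\to E$ be Lipschitz and accretive. Then $A+B$ is $m$-accretive, because $x\mapsto J_t^A(u-tBx)$ is a contraction for small $t$. For $v\in E$ we write
$$S_r^vx=J_r^A(x-rBx+rv).$$
Thus $S_r^0=S_r$, and $S_r^vx=x$ if and only if $v\in(A+B)x$. If
$$u=x-x',\qquad b=Bx-Bx',\qquad s=S_r^vx-S_r^{v'}x', \tag{2.4}$$
then accretivity of $A$ gives
$$\langle u-rb-s,js\rangle\ge r\langle v'-v,js\rangle. \tag{2.5}$$

A retraction $Q$ of $E$ onto a set $C$ is sunny and nonexpansive if and only if
$$\langle u-Qu,j(x-Qu)\rangle\le0,\quad\forall u\in E,\ x\in C; \tag{2.6}$$
see [16].

**Lemma 2.1** (Reich [17]). *Let $E$ be uniformly smooth and let $M$ be $m$-accretive with $\Omega=M^{-1}(0)\ne\emptyset$. For each $u\in E$, the point $(Id+tM)^{-1}u$ converges strongly to $Q_\Omega u$ as $t\to\infty$, where $Q_\Omega$ is the sunny nonexpansive retraction of $E$ onto $\Omega$.*

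The next lemma is a standard property of smooth convex functions; compare [18, Theorem 2.1.5].

**Lemma 2.2.** *If (2.3) holds, then $D(x,y)\ge d(x,y)^m$.*

*Proof.* By (2.2) and (2.3), $D(x,y)\ge\langle h,jy-jx\rangle-\frac cq\|h\|^q$. The supremum of the right side over $h$ is $d(x,y)^m$. ∎

**Lemma 2.3.** *Assume (2.3). Let $A$ be $m$-accretive, let $B$ be $\alpha$-inverse strongly accretive of order $q$, and let $\rho$ be given by (1.2). For every $r>0$, in the notation (2.4),*
$$\Phi(s)\le\Phi(u)+\Big(\frac r\rho-1\Big)d(u,s)^m-r\langle v'-v,js\rangle.$$

*Proof.* Minimizing over $\|b\|$, we find
$$\langle b,js\rangle\ge\alpha\|b\|^q-\|b\|\,\|ju-js\|\ge-\frac{(q\alpha)^{1-m}}m\|ju-js\|^m=-\frac{d(u,s)^m}{\rho}.$$
Now use $\Phi(u)-\Phi(s)=D(u,s)+\langle u-s,js\rangle$, Lemma 2.2 and (2.5). ∎

For $\beta\in[0,1]$ and $m\ge2$, define
$$\gamma(\beta)=\frac{\beta(1-\beta)}{(1+2\beta-\beta^2)(3+2\beta)^{m-2}}. \tag{2.7}$$
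We shall use the weights
$$\begin{aligned}(\pi_1,\pi_2,\pi_3)&=(\beta^2,\ \beta,\ 1-\beta^2),\\ (\mu_1,\dots,\mu_6)&=(\beta^2,\ 1-\beta^2,\ \beta^2,\ \beta(1-\beta),\ \beta,\ 1-\beta).\end{aligned}$$
Note that $\pi_1+\pi_2+\pi_3=1+\beta$.

**Lemma 2.4.** *Let $0<\beta<1$, $m\ge2$ and $t_1,\dots,t_6\ge0$. Put*
$$\ell_1=(1+\beta)(t_1+t_2)+t_3,\qquad \ell_2=t_4+t_5+t_6,\qquad \ell_3=\beta(t_1+t_2)+t_4.$$
*Then $\gamma(\beta)\sum_{i=1}^3\pi_i\ell_i^m\le\sum_{l=1}^6\mu_lt_l^m$.*

*Proof.* First let $m=2$. Put $a=t_1+t_2$, $b=t_5+t_6$ and $\Lambda=1+2\beta-\beta^2$. Since
$$\Lambda=(1+\beta)+\beta(1-\beta)=\beta+(1+\beta-\beta^2),$$
the Cauchy–Schwarz inequality gives
$$\frac{\ell_1^2}\Lambda\le(1+\beta)a^2+\frac{t_3^2}{\beta(1-\beta)},\qquad
\frac{\ell_2^2}\Lambda\le\frac{t_4^2}{1+\beta-\beta^2}+\frac{b^2}\beta,\qquad
\frac{\ell_3^2}\Lambda\le\beta a^2+\frac{t_4^2}{1+\beta-\beta^2}.$$
Consequently,
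$$\frac{\beta(1-\beta)}\Lambda\sum_i\pi_i\ell_i^2\le\beta^2(1-\beta^2)a^2+\beta^2t_3^2+\beta(1-\beta)t_4^2+\beta(1-\beta)b^2.$$
Apply $\lambda(1-\lambda)(t+t')^2\le\lambda t^2+(1-\lambda)t'^2$ to the first term with $\lambda=\beta^2$, and to the last term with $\lambda=\beta$. This proves the case $m=2$.

For $m>2$, the coefficients of each linear form $\ell_i$ have sum at most $3+2\beta$. By Jensen's inequality,
$$\ell_i(t_1,\dots,t_6)^{m/2}\le(3+2\beta)^{m/2-1}\,\ell_i(t_1^{m/2},\dots,t_6^{m/2}).$$
Square this and apply the case $m=2$. ∎

The last lemma is a variant of the subsequence technique of Maingé [19].

**Lemma 2.5.** *Let $\{a_n\}$ be a bounded real sequence with $a_{n+1}\le a_n+\alpha_n\Gamma_{n+1}$, where $\Gamma_n\in\mathbb R$, $\alpha_n\ge0$ and $\sum\alpha_n=\infty$. Then there are indices $n_i\to\infty$ such that $a_{n_i}\to\bar a:=\limsup a_n$ and $\liminf\Gamma_{n_i}\ge0$.*

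*Proof.* Otherwise there are $\epsilon>0$ and $N$ such that $\Gamma_n\le-\epsilon$ whenever $n>N$ and $a_n\ge\bar a-\epsilon$. For such $n$ we have $a_{n-1}\ge a_n+\epsilon\alpha_{n-1}$. Backward induction gives $a_N\ge a_n+\epsilon\sum_{l=N}^{n-1}\alpha_l$. There are arbitrarily large such $n$, which contradicts $\sum\alpha_n=\infty$. ∎

## 3. Algorithm and convergence analysis

We now state the main result.

**Theorem 3.1.** *Let $1<q\le2$, and let $E$ be a real $q$-uniformly smooth Banach space with constant $c$ in (2.3). Let $A:E\to2^E$ be $m$-accretive, and let $B:E\to E$ be $\alpha$-inverse strongly accretive of order $q$. Suppose that $\Omega=(A+B)^{-1}(0)\ne\emptyset$. Let $f:E\to E$ be a contraction with coefficient $k<1$. Define $\rho$ by (1.2), and $\gamma$ by (2.7) with $m=q/(q-1)$. Let $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy*

(i) $\lim_{n\to\infty}\alpha_n=0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$;

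(ii) $\liminf_{n\to\infty}r_n>0$ *and* $\limsup_{n\to\infty}\big(r_n/\rho-\gamma(\beta_n)\big)<1$.

*Then, for every $x_1\in E$, the sequence (1.3) converges strongly to the unique point $z$ with $z=Q_\Omega f(z)$. This point satisfies*
$$\langle z-f(z),j(z-x)\rangle\le0,\quad\forall x\in\Omega. \tag{3.1}$$

*Proof.* By Lemma 2.1, $Q_\Omega$ exists. The contraction $Q_\Omega f$ has a unique fixed point $z$, and (3.1) follows from (2.6).

After discarding finitely many terms, we may assume that, for some $\underline r>0$ and $\eta\in(0,1]$,
$$r_n\ge\underline r,\qquad r_n/\rho-1\le\gamma(\beta_n)-\eta,\quad\forall n.$$
In particular $r_n\le2\rho$. Put
$$U_n=S_{r_n}\big((1-\beta_n)Id+\beta_nS_{r_n}\big),\qquad\lambda_n=r_n(1+\beta_n).$$
The mappings $U_n$ fix $z$ and have a common Lipschitz constant.

**Step 1. An identity for the two steps.**

Fix $n$, write $r=r_n$ and $\beta=\beta_n$, and suppose that $0<\beta<1$. Let $x\in E$ and $v\in(A+B)x^*$. By translating the arguments of $A$ and $B$, we may assume that $x^*=0$. Then $S_r^v0=0$. Put
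$$s=S_rx,\qquad y=(1-\beta)x+\beta s,\qquad w=S_ry=U_nx.$$
For $\zeta\in E$, let
$$u_1=\frac{x-\zeta}\beta,\qquad u_2=\frac{y-\zeta}\beta,\qquad u_3=\frac\zeta{1-\beta}.$$
The function $\zeta\mapsto\sum_i\pi_i\Phi(u_i)$ is convex, continuous and coercive. Since $E$ is reflexive, it has a minimizer. Fix such a point $\zeta$. The derivative vanishes there, so
$$\beta\,ju_1+ju_2=(1+\beta)\,ju_3. \tag{3.2}$$
Next put $\zeta'=S_r^{\beta v}\zeta$ and
$$s_1=\frac{s-\zeta'}\beta,\qquad s_2=\frac{w-\zeta'}\beta,\qquad s_3=\frac{\zeta'}{1-\beta}.$$
Then
$$s=\beta s_1+(1-\beta)s_3,\qquad w=\beta s_2+(1-\beta)s_3. \tag{3.3}$$
Define
$$G=\mu_1D(x,u_1)+\mu_2D(x,u_3)+\mu_3D(s_1,u_2)+\mu_4D(s_3,u_2)+\mu_5D(s_2,w)+\mu_6D(s_3,w).$$
We claim that
$$\Phi(x)-\Phi(w)=G-\sum_{i=1}^3\pi_i\big(\Phi(s_i)-\Phi(u_i)\big). \tag{3.4}$$

Expand the six Bregman distances. The terms containing $\Phi$ add up to
$$\Phi(x)-\Phi(w)+\sum_i\pi_i\big(\Phi(s_i)-\Phi(u_i)\big).$$
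By (3.3), the terms containing $jw$ cancel. The remaining terms add up to
$$\beta^2\langle u_1-x,ju_1\rangle+(1-\beta^2)\langle u_3-x,ju_3\rangle+\beta\langle u_2-s,ju_2\rangle.$$
With $h=(1-\beta)x-\zeta$, we have $u_1-x=u_2-s=h/\beta$ and $u_3-x=-h/(1-\beta)$. The last sum is therefore $\langle h,\beta ju_1-(1+\beta)ju_3+ju_2\rangle$, which vanishes by (3.2). This proves (3.4).

**Step 2. The basic estimate.**

We show that there are $\kappa,C>0$ such that, for all $n$, all $x,x^*\in E$ and all $v\in(A+B)x^*$,
$$\begin{aligned}\Phi(x-x^*)-\Phi(U_nx-x^*)\ge{}&\kappa\,d(x-x^*,U_nx-x^*)^m\\&+\lambda_n\langle v,j(U_nx-x^*)\rangle-C\|v\|^q.\end{aligned} \tag{3.5}$$

Keep the notation of Step 1. Put $\varepsilon=r/\rho-1$ and $\delta_i=d(u_i,s_i)$. Apply Lemma 2.3 to the three differences
$$S_r^0x-S_r^{\beta v}\zeta,\qquad S_r^0y-S_r^{\beta v}\zeta,\qquad S_r^{\beta v}\zeta-S_r^v0,$$
and divide by $\beta^q$, $\beta^q$ and $(1-\beta)^q$, respectively. By homogeneity,
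$$\Phi(s_i)-\Phi(u_i)\le\varepsilon\delta_i^m-r\langle v,js_i\rangle,\quad i=1,2,3. \tag{3.6}$$
Let
$$(t_1,\dots,t_6)=\big(d(x,u_1),\,d(x,u_3),\,d(s_1,u_2),\,d(s_3,u_2),\,d(s_2,w),\,d(s_3,w)\big),$$
and put $H=\sum_l\mu_lt_l^m$ and $L=\sum_i\pi_i\delta_i^m$. Lemma 2.2 gives $G\ge H$. Hence (3.4) and (3.6) yield
$$\Phi(x)-\Phi(w)\ge H-\varepsilon L+r\sum_i\pi_i\langle v,js_i\rangle. \tag{3.7}$$

By (3.2),
$$ju_2-ju_1=(1+\beta)(ju_3-ju_1),\qquad ju_2-ju_3=\beta(ju_3-ju_1). \tag{3.8}$$
Also $d(u_1,u_3)\le t_1+t_2$. In the notation of Lemma 2.4, the triangle inequality now gives
$$\delta_1\le d(u_1,u_2)+t_3\le\ell_1,\qquad\delta_2\le t_4+t_6+t_5=\ell_2,\qquad\delta_3\le d(u_3,u_2)+t_4\le\ell_3.$$
Thus $\gamma(\beta)L\le H$ by Lemma 2.4. Since $\varepsilon\le\gamma(\beta)-\eta$ and $\gamma(\beta)\le1$, it follows that
$$H-\varepsilon L\ge\frac\eta2\big(H-\gamma(\beta)L\big)+\eta L\ge\frac\eta2(H+L). \tag{3.9}$$

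Next we have
$$d(s_1,w)\le t_3+\delta_2+t_5,\qquad d(s_2,w)=t_5,\qquad d(s_3,w)=t_6,$$
and the weights satisfy $\pi_1=\mu_3\le\pi_2=\mu_5$ and $\pi_3\le2\mu_6$. We also have
$$d(x,w)\le t_1+\delta_1+d(s_1,w),\qquad d(x,w)\le t_2+\delta_3+d(s_3,w).$$
Average the $m$th powers of these two inequalities with the weights $\pi_1=\mu_1$ and $\pi_3=\mu_2$, whose sum is $1$. Altogether,
$$d(x,w)^m+\sum_i\pi_id(s_i,w)^m\le C_1(H+L), \tag{3.10}$$
where $C_1$ depends only on $m$.

Put $\kappa=\eta/(2C_1)$. Since $r\le2\rho$, Young's inequality gives
$$r|\langle v,js_i-jw\rangle|\le\kappa\,d(s_i,w)^m+\tfrac12C\|v\|^q,$$
with $C$ independent of $n$. Combining this with (3.7), (3.9) and (3.10) proves (3.5) for $0<\beta_n<1$.

If $\beta_n\in\{0,1\}$, then $\varepsilon\le-\eta\le\gamma(\beta)-\eta$ for every $\beta\in(0,1)$. The constants do not depend on $\beta$, so (3.5) follows by letting $\beta\to\beta_n$.

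The rest of the proof uses only the following two consequences of (3.5).

**(P1)** $\|U_nx-z\|\le\|x-z\|$ for all $n$ and $x$. Moreover, $\|j(U_nx-z)-j(x-z)\|\to0$ as $\Phi(x-z)-\Phi(U_nx-z)\to0$, uniformly in $n$ and in bounded $x$.

**(P2)** For $v\in(A+B)x^*$,
$$\lambda_n\langle v,j(U_nx-x^*)\rangle\le\Phi(x-x^*)-\Phi(U_nx-x^*)+o(\|v\|)$$
as $v\to0$, uniformly in $n$ and in bounded $x,x^*$.

**Step 3. Boundedness and the choice of a subsequence.**

Put $w_n=U_nx_n$. By (P1),
$$\|x_{n+1}-z\|\le\big(1-(1-k)\alpha_n\big)\|x_n-z\|+\alpha_n\|f(z)-z\|.$$
By induction, $\|x_n-z\|\le\max\{\|x_1-z\|,\|f(z)-z\|/(1-k)\}$. Hence $\{x_n\}$, $\{w_n\}$ and $\{f(x_n)\}$ are bounded, and
$$\|x_{n+1}-w_n\|\to0. \tag{3.11}$$
Let
$$a_n=\Phi(x_n-z),\qquad\Delta_n=a_n-\Phi(w_n-z)\ge0,\qquad\Gamma_{n+1}=\langle f(x_n)-w_n,j(x_{n+1}-z)\rangle.$$
The sequence $\{\Gamma_n\}$ is bounded. The subgradient inequality at $x_{n+1}-z$ gives
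$$a_{n+1}\le a_n-\Delta_n+\alpha_n\Gamma_{n+1}. \tag{3.12}$$
By Lemma 2.5, choose $n_i\to\infty$ with $a_{n_i}\to\limsup a_n$ and $\liminf\Gamma_{n_i}\ge0$.

Fix $N\ge1$, and let $I_i=\{n_i-N,\dots,n_i-1\}$. Summing (3.12) gives
$$\sum_{n\in I_i}\Delta_n\le a_{n_i-N}-a_{n_i}+o(1).$$
The upper limit of the right side is at most $0$, so the left side tends to $0$. By (P1), (3.11) and the uniform continuity of $j$ on bounded sets,
$$\max_{n\in I_i}\|j(w_n-z)-j(x_{n_i}-z)\|\to0\quad(i\to\infty). \tag{3.13}$$

**Step 4. We prove that $\limsup_{i\to\infty}\langle f(z)-z,j(x_{n_i}-z)\rangle\le0$.**

Put $u=f(z)$ and $z_t=(Id+t(A+B))^{-1}u$. By Lemma 2.1, $z_t\to Q_\Omega u=z$ as $t\to\infty$.

Apply (P2) with $x=x_n$, $x^*=z_t$ and $v=(u-z_t)/t$, and multiply by $t$. The error $t\,o(\|v\|)$ tends to $0$ as $t\to\infty$, uniformly in $n$. So does the error made by replacing $z_t$ with $z$ on the left side. Hence there is a function $\omega(t)\ge0$, tending to $0$, such that for all large $t$ and all $n$,
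$$\lambda_n\langle u-z,j(w_n-z)\rangle\le t\big(\Phi(x_n-z_t)-\Phi(w_n-z_t)\big)+\omega(t).$$
Fix $t$ and $N$, and sum over $n\in I_i$. By (3.11), the differences on the right telescope up to an error that tends to $0$ as $i\to\infty$. Using (3.13) and $\sum_{n\in I_i}\lambda_n\ge N\underline r$, we obtain
$$\limsup_{i\to\infty}\langle u-z,j(x_{n_i}-z)\rangle\le\frac{t\sup_n\Phi(x_n-z_t)}{N\underline r}+\frac{\omega(t)}{\underline r}.$$
Let $N\to\infty$ and then $t\to\infty$.

**Step 5. We prove that $x_n\to z$.**

Let $R=\limsup\|x_n-z\|$, so that $\|x_{n_i}-z\|\to R$. By (3.11),
$$\Gamma_n\le k\|x_{n-1}-z\|\,\|x_n-z\|^{q-1}-\|x_n-z\|^q+\langle f(z)-z,j(x_n-z)\rangle+o(1).$$
Taking $n=n_i$ and using Step 4, we get
$$0\le\liminf_{i\to\infty}\Gamma_{n_i}\le-(1-k)R^q.$$
Therefore $R=0$. ∎

Since $\gamma\ge0$, condition (ii) holds for every sequence $\{\beta_n\}\subset[0,1]$ when $0<\liminf r_n\le\limsup r_n<\rho$. Thus Theorem 3.1 contains [8, Theorem 3.1], with $c$ read as in the Introduction. For $q=2$ and a constant Mann parameter, it takes the following form.

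**Corollary 3.2.** *Let $E$, $A$, $B$, $f$ and $\{\alpha_n\}$ be as in Theorem 3.1 with $q=2$, and let $\beta_n=\beta\in[0,1]$. If*
$$0<\liminf_{n\to\infty}r_n\le\limsup_{n\to\infty}r_n<\frac{2\alpha}c\Big(1+\frac{\beta(1-\beta)}{1+2\beta-\beta^2}\Big), \tag{3.14}$$
*then (1.3) converges strongly to $z=Q_\Omega f(z)$. If $f\equiv u$, the limit is $Q_\Omega u$.*

The bound in (3.14) equals $16\alpha/(7c)$ for $\beta=1/2$. Its maximum is $(3-1/\sqrt2)\,\alpha/c$, attained at $\beta=\sqrt2-1$.

For a particular operator $B$, the mapping $Id-rB$ may remain nonexpansive beyond the value (1.2). In $L^p$ the steps can exceed this larger range too, and inverse strong accretivity is not needed.

**Theorem 3.3.** *Let $1<p<\infty$ and $0<\beta_0\le1/2$. There is $\epsilon=\epsilon(p,\beta_0)>0$ with the following property. Let $E$ be a real $L^p$ space, let $A$ be $m$-accretive, and let $B:E\to E$ and $\rho>0$ be such that $Id-\rho B$ is nonexpansive. Suppose that $\Omega=(A+B)^{-1}(0)\ne\emptyset$, and let $f$ and $\{\alpha_n\}$ be as in Theorem 3.1. If*
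$$\beta_0\le\beta_n\le1-\beta_0,\qquad0<\inf_nr_n\le\sup_nr_n\le(1+\epsilon)\rho,$$
*then (1.3) converges strongly to $z=Q_\Omega f(z)$ for every $x_1\in E$.*

*Proof.* Define $\Phi$, $j$ and $D$ with exponent $q=p$, so that $jx=|x|^{p-1}\operatorname{sgn}x$. The mapping $B$ is Lipschitz and accretive. Step 1 above is valid for every exponent $q>1$, and so are Steps 3–5 once (P1) and (P2) are known. It remains to prove these two properties.

**Step 1. Properties of $D$.**

Let $p'=p/(p-1)$ and $V(a)=|a|^{p/2}\operatorname{sgn}a$. For real numbers $a,b$, the quantities
$$D(a,b),\qquad(V(a)-V(b))^2,\qquad(|jb|+|ja-jb|)^{p'-2}|ja-jb|^2$$
are comparable, with constants depending only on $p$. This is well known; see [20]. Indeed, all three are $p$-homogeneous, continuous and positive off the diagonal, and comparable to $(a-b)^2$ near the two diagonal points of the unit circle.

For fixed $b$, the third quantity increases with $|ja-jb|$. After integration we therefore obtain $K=K(p)\ge1$ such that, in $E$,
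$$D(x,y)\le KD(y,x),\qquad D(x,y)\le K\big(D(x,x')+D(x',y)\big), \tag{3.15}$$
$$D(x,y)\le KD(x',y)\quad\text{if }jx-jy=\lambda(jx'-jy)\text{ with }|\lambda|\le1. \tag{3.16}$$

Consider the eight points $x,w,u_i,s_i$ from Step 1 of the preceding proof. Every weight $\mu_l$ is at least $\beta_0^2$, so each of the six distances in $G$ is at most $G/\beta_0^2$. By (3.8) and (3.16), $D(u_2,u_3)\le KD(u_1,u_3)$. The six pairs in $G$, together with $(u_2,u_3)$, connect all eight points. Hence (3.15) gives $K_1=K_1(p,\beta_0)\ge1$ such that
$$D(P,P')\le K_1G\quad\text{for any two of the eight points }P,P'. \tag{3.17}$$
We take $\epsilon=1/(4K^2K_1)$.

**Step 2. A substitute for Lemma 2.3.**

We claim that, for $0<r\le(1+\epsilon)\rho$ and in the notation (2.4),
$$\Phi(s)\le\Phi(u)+K^2\epsilon\,D(s,u)-r\langle v'-v,js\rangle. \tag{3.18}$$
Put $F=u-rb$. By (2.5),
$$\Phi(s)\le\Phi(F)-D(F,s)-r\langle v'-v,js\rangle. \tag{3.19}$$
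If $r\le\rho$, then $\Phi(F)\le\Phi(u)$, and (3.18) follows.

Suppose that $r>\rho$, and let $g(t)=D(u-tb,u)$. By (3.15),
$$tg'(t)=g(t)+D(u,u-tb)\le(1+K)g(t).$$
So $g(t)/t^{1+K}$ is nonincreasing on $(0,\infty)$. Nonexpansiveness of $Id-\rho B$ gives $g(\rho)\le\rho\langle b,ju\rangle$. Therefore
$$r\langle b,ju\rangle\ge(\rho/r)^Kg(r)\ge(1-K\epsilon)g(r).$$
It follows that
$$\Phi(F)-\Phi(u)=g(r)-r\langle b,ju\rangle\le K\epsilon D(F,u)\le K^2\epsilon\big(D(F,s)+D(s,u)\big).$$
Since $K^2\epsilon\le1$, this and (3.19) prove (3.18).

**Step 3. Verification of (P1) and (P2).**

Apply (3.18) to the three differences used for (3.6), and insert the results into (3.4). By (3.17) and $\sum_i\pi_i\le2$,
$$\Phi(x)-\Phi(w)\ge\tfrac12G+r\sum_i\pi_i\langle v,js_i\rangle.$$
Put $h=-8K_1rv$. By (2.2) and (3.17),
$$8K_1r\langle v,jw-js_i\rangle\le D(w+h,w)+K_1G.$$
Combining these inequalities and using (3.17) once more, we obtain
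$$\Phi(x)-\Phi(w)\ge r(1+\beta)\langle v,jw\rangle+\frac{D(x,w)-D(w+h,w)}{4K_1}.$$
Here $x^*$ has been translated to $0$, as before. The mappings $U_n$ are uniformly bounded on bounded sets, so (2.1) gives (P2).

For $x^*=z$ and $v=0$, we get $D(x,w)\le4K_1(\Phi(x)-\Phi(w))$. By (2.2), for every $\tau>0$,
$$\|jw-jx\|\le\frac1\tau\sup_{\|h\|=\tau}D(x+h,x)+\frac{D(x,w)}\tau.$$
Together with (2.1), this gives (P1). ∎

## 4. Examples

The first example shows that the iteration map can fail to be nonexpansive throughout the new range of steps. Convergence theorems for sequences of nonexpansive mappings therefore do not apply to it.

**Example 4.1.** Let $E=l_p$, $A=0$ and $(Bx)_i=\max\{-1,\min\{x_i,1\}\}$. Then $Id-2B$ is nonexpansive. For $p=2$, the mapping $B$ is 1-inverse strongly accretive, and (1.2) gives $\rho=2$.

Let $r>2$, $0<\beta<1$ and $U=S_r((1-\beta)Id+\beta S_r)$. Let $e_1$ be the first unit vector. For all $\xi$ slightly smaller than $1+\beta r$,
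$$U(\xi e_1)=(1-r)(\xi-\beta r)e_1.$$
So the Lipschitz constant of $U$ is at least $r-1>1$.

The second example limits any further improvement of (3.14). Pairs of rotations are a standard test for step size bounds; see, for instance, [21].

**Example 4.2.** Let $E=\mathbb C$, regarded as the Euclidean plane, so that $q=2$ and $c=1$. Fix $\beta\in[0,1]$, put $\theta=\beta(1-\beta)/(1+\beta)$, and let $r>2(1+\theta)$. For $t>0$, define
$$Ax=\frac{\mathrm i(2-r)t}r\,x,\qquad Bx=\frac{\mathrm it}{1+\mathrm it}\,x.$$
Then $A$ is $m$-accretive, $B$ is 1-inverse strongly accretive, and $\Omega=\{0\}$. The mapping $S_r$ is multiplication by
$$s=\frac{1+\mathrm i(1-r)t}{(1+\mathrm it)(1+\mathrm i(2-r)t)}.$$
As $t\to0$, we have $|s|^2=1+(2r-4)t^2+O(t^4)$ and $|1-s|^2=4t^2+O(t^4)$. Let $P=s(1-\beta+\beta s)$. Then
$$|P|^2=|s|^2\big(1-\beta+\beta|s|^2-\beta(1-\beta)|1-s|^2\big)=1+2(1+\beta)(r-2-2\theta)t^2+O(t^4).$$
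Hence $|P|>1$ for small $t$.

With $f=0$, $r_n=r$ and $\beta_n=\beta$, the method (1.3) becomes $x_{n+1}=(1-\alpha_n)Px_n$. This sequence is unbounded whenever $x_1\ne0$, $\alpha_n\in[0,1)$ and $\alpha_n\to0$.

Consequently, no factor larger than $1+\theta$ can replace the bracket in (3.14) for all 2-uniformly smooth spaces. That bracket equals $1+\theta/(1+\theta)$. Since $\theta\le3-2\sqrt2$, the ratio of the two factors is
$$1+\frac{\theta^2}{1+2\theta}<1.022.$$
Moreover, the ratio of the two excesses over $1$ is $1+\theta$, which tends to $1$ as $\beta\to0$ or $\beta\to1$.

## 5. Application

### 5.1. Application to variational inequalities

Let $C\subset E$ be the range of a sunny nonexpansive retraction $Q_C$. Aoyama, Iiduka and Takahashi [22] studied the problem of finding $x\in C$ such that
$$\langle Bx,j(y-x)\rangle\ge0,\quad\forall y\in C. \tag{5.1}$$
In a Hilbert space, with $B$ the gradient of a convex function, this is the problem of minimizing that function over $C$.

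**Theorem 5.1.** *Let $E$, $B$, $f$ and the parameters be as in Theorem 3.1. Suppose that the solution set $\Omega$ of (5.1) is nonempty. Then the sequence*
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nQ_C(x_n-r_nBx_n),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Q_C(y_n-r_nBy_n)\end{cases}$$
*converges strongly to $z=Q_\Omega f(z)$.*

*Proof.* For $x\in C$, put $Ax=\{a:\langle a,j(y-x)\rangle\le0\ \ \forall y\in C\}$, and put $Ax=\emptyset$ otherwise. Then $A$ is accretive. By (2.6), $u\in Q_Cu+rA(Q_Cu)$ for all $u\in E$ and $r>0$. Thus $A$ is $m$-accretive and $J_r^A=Q_C$. The zeros of $A+B$ are the solutions of (5.1), so Theorem 3.1 applies. ∎

### 5.2. Application to fixed point problems

Taking $A=0$, $B=Id-T$, $\rho=1$ and $\beta_n=1/2$ in Theorem 3.3 gives an over-relaxed method for nonexpansive mappings.

**Theorem 5.2.** *For each $1<p<\infty$ there is $\epsilon>0$ with the following property. Let $T:L^p\to L^p$ be nonexpansive with a fixed point. Let $f$ and $\{\alpha_n\}$ be as in Theorem 3.1, and let $0<r\le1+\epsilon$. Then the sequence*
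$$y_n=x_n+\tfrac r2(Tx_n-x_n),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(y_n+r(Ty_n-y_n)\big)$$
*converges strongly to $z=Q_{\mathrm{Fix}(T)}f(z)$.*

## 6. Conclusion

When the Mann parameters stay away from $0$ and $1$, the method of Kitkuan and Kumam admits steps beyond the classical bound in every $q$-uniformly smooth Banach space. Uniform convexity is not needed. For $q=2$, our bound is within $2.2\%$ of the best one for this class of spaces. We have not closed the remaining gap, and we make no claim of optimality for $q<2$ or for the constant in Theorem 3.3.

## References

[1] P.L. Combettes, V.R. Wajs, Signal recovery by proximal forward-backward splitting, Multiscale Model. Simul. 4 (2005) 1168–1200.

[2] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, Abstr. Appl. Anal. 2012 (2012), Art. ID 109236.

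[3] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[4] N. Pholasa, P. Cholamjiak, Y.J. Cho, Modified forward-backward splitting methods for accretive operators in Banach spaces, J. Nonlinear Sci. Appl. 9 (2016) 2766–2778.

[5] Y. Shehu, Iterative approximations for zeros of sum of accretive operators in Banach spaces, J. Funct. Spaces 2016 (2016), Art. ID 5973468.

[6] Y. Shehu, G. Cai, Strong convergence result of forward-backward splitting methods for accretive operators in Banach spaces with applications, RACSAM 112 (2018) 71–87.

[7] K. Aoyama, M. Toyoda, Approximation of zeros of accretive operators in a Banach space, Israel J. Math. 220 (2017) 803–816.

[8] D. Kitkuan, W. Kumam, Convergence results on splitting operator for convex minimization problem and its applications, Thai J. Math. 20 (2022) 461–486.

[9] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021) 2199–2226.

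[10] P. Giselsson, W.M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.

[11] F.J. Aragón-Artacho, D. Torregrosa-Belén, A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes, arXiv:2108.01318.

[12] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[13] J. Bok, J.M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, arXiv:2412.05497.

[14] R.E. Bruck, A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces, Israel J. Math. 32 (1979) 107–116.

[15] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127–1138.

[16] K. Goebel, S. Reich, Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings, Marcel Dekker, New York, 1984.

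[17] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

[18] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[19] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

[20] L. Diening, F. Ettwein, Fractional estimates for non-differentiable elliptic systems with general growth, Forum Math. 20 (2008) 523–556.

[21] Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373.

[22] K. Aoyama, H. Iiduka, W. Takahashi, Weak convergence of an iterative sequence for accretive operators in Banach spaces, Fixed Point Theory Appl. 2006 (2006), Art. ID 35390.
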